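# Limits of Robustness for Local Scoring Rules on Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

Takasu, Yano and Komaki constructed orthogonally invariant 2-local scoring rules on spheres that need no normalizing constant. We ask whether such rules can resist contamination uniformly in the concentration κ. For the von Mises–Fisher and Watson models, each of these rules has maximum bias of order at least κ, measured by the Jeffreys divergence. For the Watson model, the bias stays unbounded for invariant local rules of any order that have a convex generator of polynomial growth. For the von Mises–Fisher model on spheres of dimension at least two, we construct a strictly proper 8-local rule whose bias under a small contamination ε has the optimal order ε², uniformly in κ.

## 1 Introduction

Let $\mathcal X$ be the unit sphere in $\mathbb R^{n+1}$ and $U$ its uniform distribution. Many models on $\mathcal X$, including the Fisher–Bingham model, have normalizing constants that are hard to compute.

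One remedy is to minimize an average score $\int S(x,Q)\,dP(x)$ over the distributions $Q$ of the model, where $P$ is the distribution of the data. The rule $S$ is *proper* if $Q=P$ is a minimizer, and *strictly proper* if it is the only one. It is *$m$-local* if it uses the density $q$ only through its derivatives of order at most $m$ at $x$. It is *homogeneous* if multiplying $q$ by a constant does not change it.

The first homogeneous proper local rule is due to Hyvärinen [5]; see [9] for its use on spheres. Ehm and Gneiting [3] and Parry et al. [11] obtained larger classes from convex functions, and Nagai and Yano [10] extended this construction to general linear operators. Takasu et al. [13] found an orthogonally invariant class on $\mathcal X$ that depends on a free function $g$. One may hope to choose $g$ so that outliers do little harm, in the spirit of the log-cosh score of [3].

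On a compact space, every smooth score is bounded at a fixed parameter. The meaningful requirement is therefore robustness that is uniform in the concentration. This point is due to Ko and Guttorp [8], and He and Simpson [4] expressed it through the Kullback–Leibler divergence. Robust estimators for the von Mises–Fisher model have been built from medians [4, 7] and from divergences that involve integrals of the density [6]. Eguchi [2] gave robust estimating equations without normalizing constants, but in general they are not the gradient of an objective function. Dawid et al. [1] studied influence functions of minimum score estimators. We know of no earlier bounds, uniform in the concentration, on the maximum bias of homogeneous local rules.

We study two submodels of the Fisher–Bingham model, the von Mises–Fisher model and the bipolar Watson model. Contamination has size $\varepsilon$ in total variation, and bias is measured by the Jeffreys divergence. There are three results.

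1. For both models, no choice of $g$ in [13] gives a bias of smaller order than $\kappa$ (Theorem 1).
2. For the Watson model, and for the von Mises model on the circle, higher derivatives do not give a bounded bias. This holds for every invariant rule with a convex generator of polynomial growth (Theorem 2).
3. For the von Mises–Fisher model with $n\ge2$, one 8-local rule of this kind has bias $O(\varepsilon^2)$ for all $\kappa$ and all small $\varepsilon$ (Theorem 3).

Section 2 sets up the notation. Sections 3, 4 and 5 prove the three results, and Section 6 concludes. The calculations for Section 5 are in Appendix A.

## 2 Preparation

### 2.1 Models and maximum bias

For $\kappa\ge0$ and $\mu\in\mathcal X$, let $Q_{\kappa,\mu}$ have density proportional to $\exp(\kappa u_\mu)$ with respect to $U$, where
$$u_\mu(x)=\mu^\top x\quad\text{(von Mises–Fisher)},\qquad u_\mu(x)=(\mu^\top x)^2\quad\text{(Watson)}.$$
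Put $\bar\kappa=1+\kappa$. The letters $c,C$ denote positive constants that do not depend on the parameters of the model. The density of $Q_{\kappa,\mu}$ is at most $C\bar\kappa^{n/2}$. Gradients, Hessians, divergences and Laplacians on $\mathcal X$ are Riemannian.

Write $S(P,Q)=\int S(x,Q)\,dP(x)$. A *fit* to $P$ is a minimizer of $S(P,\cdot)$ over the model. The Jeffreys divergence is $J(Q,Q')=\mathrm{KL}(Q\|Q')+\mathrm{KL}(Q'\|Q)$.

**Definition 1.** For $0<\varepsilon<1$, $\operatorname{Bias}_S(\kappa,\varepsilon)$ is the supremum of $J(Q_{\kappa,\mu},Q)$ over all $\mu$, all $P$ within total variation distance $\varepsilon$ of $Q_{\kappa,\mu}$, and all fits $Q$ to $P$. It is infinite if some such $P$ has no fit.

Take $P$ in the model at distance exactly $\varepsilon$. Pinsker's inequality then shows that every proper rule satisfies
$$\operatorname{Bias}_S(\kappa,\varepsilon)\ge4\varepsilon^2.\tag{1}$$

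**Lemma 1.** Let $J=J(Q_{\kappa,\mu},Q_{\kappa',\mu'})$. Then $\bar\kappa/\bar\kappa'+\bar\kappa'/\bar\kappa\le C(1+J)$. If $\kappa'$ is large, then also $\kappa(1-u_\mu(\mu'))\le 2J$.

*Proof.* The mean $t_\kappa=\int u_\mu\,dQ_{\kappa,\mu}$ increases with $\kappa$, and Laplace's method gives $c\le\bar\kappa(1-t_\kappa)\le C$. By symmetry about the axes,
$$J=(\kappa'-\kappa)(t_{\kappa'}-t_\kappa)+(1-u_\mu(\mu'))(\kappa\gamma_{\kappa'}+\kappa'\gamma_\kappa).\tag{2}$$
Here $\gamma_\kappa=t_\kappa$ in the first model and $\gamma_\kappa=t_\kappa-(1-t_\kappa)/n$ in the second. Both terms are nonnegative, and $\gamma_\kappa\to1$. The first term gives the first claim, and the second term gives the second. □

### 2.2 Scoring rules with convex generators

In normal coordinates centred at $x$, define the jet
$$jq(x)=\big(\partial^\alpha q(x)/q(x)\big)_{1\le|\alpha|\le k}.$$

**Definition 2.** A *generator of order $k$* is a convex $C^{k+1}$ function $\Phi$ on the space of these jets that is invariant under orthogonal changes of the normal coordinates.

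Let $\ell_z$ be the affine tangent function of $\Phi$ at $z$, and write $\ell_{jq(x)}(z)=l_0(x)+\sum_\alpha l_\alpha(x)z_\alpha$. Integration by parts defines a rule $S=S_\Phi$ through
$$\int S(x,Q)\,p\,dU=-\int\Big(l_0\,p+\sum_\alpha l_\alpha\,\partial^\alpha p\Big)dU\qquad\text{for all smooth }p.\tag{3}$$
This is the construction of [10, 11], on the sphere. The rule is $2k$-local, homogeneous and orthogonally invariant. It is proper for smooth positive densities, because
$$d(P,Q):=S(P,Q)-S(P,P)=\int\{\Phi(jp)-\ell_{jq}(jp)\}\,dP\ge0.\tag{4}$$

Subtracting $\ell_0$ from $\Phi$ changes no fit. In Sections 3 and 4 we therefore assume $\Phi\ge\Phi(0)=0$. Put $L(z)=-\ell_z(0)\ge0$ and $E(P)=\int\Phi(jp)\,dP$. Then
$$S(x,U)=0,\qquad S(U,Q)=\int L(jq)\,dU,\qquad S(P,Q)\ge S(P,P)=-E(P).\tag{5}$$

**Example 1.** A generator of order one has the form $\Phi(z)=\varphi(\|z\|)$. With $\psi=\nabla\log q$ and $L(r)=r\varphi'(r)-\varphi(r)$, its rule is
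$$S(x,Q)=L(\|\psi\|)+\operatorname{tr}\{\nabla^2\Phi(\psi)\operatorname{Hess}\log q\}.\tag{6}$$
The rules of [13, Theorem 2], whose function $f(z)=g(\|z\|^2)$ is taken there to be $C^2$, correspond to $\Phi=-f$.

## 3 A lower bound for 2-local scoring rules

**Theorem 1.** *Let $S$ have a generator of order one, and let $0<\varepsilon<1$. For both models and every $n\ge1$,*
$$\liminf_{\kappa\to\infty}\operatorname{Bias}_S(\kappa,\varepsilon)/\kappa>0.$$

*Proof.* If $\varphi=0$, every member of the model is a fit, and the bias is infinite. Otherwise $L(r)=\int_0^rs\varphi''(s)\,ds$ is nondecreasing and eventually positive. Put $M(r)=\max_{0\le s\le r}\varphi''(s)$. The eigenvalues of $\nabla^2\Phi(z)$ lie in $[0,M(\|z\|)]$, and one of them is $\varphi''(\|z\|)$. Write $u=u_\mu$. In both models $\max\|\nabla u\|=1$.

First, suppose that $rM(r)/L(r)\to0$. Let $Q$ have a large concentration $\kappa'$. By (6),
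$$-S(x,Q)\le C\kappa'M(\|\psi\|)-L(\|\psi\|).$$
The right side is negative where $\|\psi\|\ge\kappa'/2$, and it is at most $o(L(\kappa'/2))$ elsewhere. On the other hand, (5) gives $S(U,Q)\ge cL(\kappa'/2)$.

Take $P=(1-\varepsilon)Q_{\kappa,\mu}+\varepsilon U$. Then $S(P,Q)>0=S(P,U)$ as soon as $\kappa'$ exceeds a constant that does not depend on $\kappa$. All fits thus have bounded concentration, and Lemma 1 gives the claim.

Second, suppose that $\limsup rM(r)/L(r)>0$. Choose $\lambda$ so large that $\varepsilon\lambda rM(r)\ge8L(r)$ along a sequence $r\to\infty$. Enlarging $\lambda$, we find a set $A=\{u\ge1-\eta\}$ on which $\operatorname{Hess}u\preceq-I/2$ and on which the range of $\|\nabla u\|$ is $[0,1/\lambda]$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ below $1-\eta$ and to $1$ above $1-\eta/2$. Let $P'$ have density $p'\propto\chi(u)e^{\kappa u}$. Fix any $\kappa$ so large that $P'$ is within $\varepsilon/2$ of $Q_{\kappa,\mu}$, and put $Q=Q_{\lambda r,\mu}$. Both $\nabla p'$ and $\nabla\Phi(\psi)$ are nonnegative multiples of $\nabla u$, so (3) gives $S(P',Q)\le L(r)$.

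There is a point $y\in A$ with $\varphi''(\|\psi(y)\|)=M(r)$, and (6) gives $S(y,Q)\le L(r)-\lambda rM(r)/2$. The distribution $P=(1-\varepsilon/2)P'+(\varepsilon/2)\delta_y$ is within $\varepsilon$ of $Q_{\kappa,\mu}$, and
$$S(P,Q)\le L(r)-\varepsilon\lambda rM(r)/4\le-\varepsilon\lambda rM(r)/8\to-\infty.$$
If the bias at $\kappa$ were finite, Lemma 1 would confine the fits to all these $P$ to one compact set, on which $S$ is bounded. Hence the bias is infinite for every large $\kappa$. □

**Example 2.** For the von Mises–Fisher model and $\varepsilon\le1/2$, the Hyvärinen rule attains the order in Theorem 1. Its estimate of $a=\kappa\mu$ is
$$\hat a=n\Big(I-\int xx^\top dP\Big)^{-1}\int x\,dP.$$
If $c$ is small, then for every unit vector $v$ the set $\{1-(v^\top x)^2>c/\bar\kappa\}$ has probability at least $3/4$ under $Q_{\kappa,\mu}$, and so at least $1/4$ under $P$. Thus $\|\hat a\|\le C\bar\kappa$ and $J\le2\|\hat a-a\|\le C\bar\kappa$.

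## 4 A lower bound for scoring rules of any order

**Theorem 2.** *Let $S$ have a generator of any order with at most polynomial growth, and let $0<\varepsilon<1$. Consider the Watson model with $n\ge1$, or the von Mises–Fisher model with $n=1$. Then there is $\beta>0$ such that $\operatorname{Bias}_S(\kappa,\varepsilon)\ge\kappa^\beta$ for arbitrarily large $\kappa$.*

The idea is as follows. Resistance to uniform outliers forces $\Phi$ to be almost linear on the convex hull of certain jets of exponential functions. Near its equator, a Watson density resembles $e^{+\kappa\theta^2}$, which is a mixture of exponentials. The rule then charges almost nothing for data near the equator, so a small tight cluster can capture the fit.

Until the last paragraph of the proof, we work with the Watson model and assume, for a contradiction, that
$$\operatorname{Bias}_S(\kappa,\varepsilon)\le\kappa^{o(1)}.\tag{7}$$
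In particular $\Phi\not\equiv0$. Define
$$\|z\|_R=\max_\alpha\frac{|z_\alpha|}{R^{|\alpha|}},\qquad B(R)=\max_{\|z\|_R\le1}\Phi(z),\qquad\tau=\limsup_{R\to\infty}\frac{\log B(R)}{\log R}<\infty.$$
Suppose that $\Phi$ vanishes on the subspace spanned by the coordinates of order $k$. By convexity it is then constant along that subspace, and $k$ can be lowered. We may therefore assume that it does not vanish there. Convexity now gives $B(R)\ge cR^k$ for large $R$, so $\tau\ge k$.

Below, $R$ tends to infinity along a sequence. We write $A\lesssim A'$ or $A=\tilde O(A')$ if $|A|\le R^{o(1)}A'$, uniformly in the other variables. We write $A\approx A'$ if this holds in both directions. A quantity is *negligible* if it is $O(R^{-m})$ for every $m$. The definition of $\tau$ and convexity give
$$\Phi(z)\lesssim R^\tau,\qquad\partial\Phi(z)/\partial z_\alpha\lesssim R^{\tau-|\alpha|}\qquad\text{when }\|z\|_R\lesssim1.\tag{8}$$

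**Lemma 2.** Let $E(R)=E(Q_{R^2,\mu})$. Then $\limsup_{R\to\infty}\log E(R)/\log R=\tau$.

*Proof.* Within distance $(\log R)/R$ of $\pm\mu$, we have $\|jq\|_R\lesssim1$. Elsewhere the density is negligible and $\Phi(jq)$ is polynomially bounded. Thus $E(R)\lesssim R^\tau$.

For the converse, put $\zeta(v)=(e^{\|v\|^2}\partial^\alpha e^{-\|v\|^2})_\alpha$ for $v\in\mathbb R^n$. Its components are linearly independent polynomials with mean zero under $e^{-\|v\|^2}dv$. Hence no nonzero linear form is nonnegative on all the $\zeta(v)$. It follows that $0$ is an interior point of the convex hull of finitely many $\zeta(v_i)$.

At $x=\exp_\mu(v/R)$, in the frame transported from $\mu$, the scaled jet $(R^{-|\alpha|}(jq)_\alpha)_\alpha$ converges locally uniformly to $\zeta(v)$. A small fixed ball about $v_i$ has probability at least $c$, so it contains a point where $\Phi(jq)\le CE(R)$. The convex hull of the jets at these points contains $\{\|z\|_R\le c\}$. Therefore $B(cR)\le CE(R)$. □

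**Lemma 3.** Assume (7). For each $R$, let $P$ and $Q$ be Watson distributions with concentrations $\kappa_P,\kappa_Q\approx R^2$ and axes $\mu_P,\mu_Q$. Suppose that $\theta_*=\arcsin|\mu_P^\top\mu_Q|$ satisfies
$$\theta_*\approx R^{-1},\qquad\theta_*\sqrt{\min(\kappa_P,\kappa_Q)}\ge(\log R)^2.$$
Then $S(P,Q)=\tilde O(R^{\tau-1/4})$.

*Proof.* Put $\mathcal E=R^{\tau-1/4}$, $\kappa=\kappa_Q$ and $I=[\kappa\theta_*/4,\,4\kappa\theta_*]$. All $s\in I$ satisfy $s\approx R$.

Call the multi-indices $(i,0,\dots,0)$ *axial*, and denote the corresponding coordinates by $z_1,\dots,z_k$. Let $V$ be the space of jets whose other coordinates vanish. Let $e(s)=(s,\dots,s^k)\in V$ be the jet of $v\mapsto e^{sv_1}$.

*Step 1: near linearity of $\Phi$.* We find a number $w\lesssim R^{\tau-k}$ such that
$$\begin{aligned}\Phi(z)&\ge wz_k-\tilde O(\mathcal E)&&(z\in V,\ \|z\|_R\lesssim1),\\ \Phi(e(s))&=ws^k+\tilde O(\mathcal E)&&(s\in I).\end{aligned}\tag{9}$$

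Let $Q_1$ be a fit to $(1-\varepsilon)Q_{\kappa_*,\mu}+\varepsilon U$. By (7) and Lemma 1, its concentration is $\kappa_1=\kappa_*^{1+o(1)}$. Take $\kappa_*=R^{1+\eta}$ with $\eta\downarrow0$ so slowly that $\kappa_1\ge2\max I$. Then $\kappa_1\approx R$. Since $Q_1$ scores no worse than $U$, (5) and Lemma 2 give
$$\varepsilon\int L(jq_1)\,dU\le E(\sqrt{\kappa_*})\lesssim R^{\tau/2}.$$

At latitude $\theta$ from the equator of $Q_1$, we have $\|\nabla\log q_1\|=\kappa_1|\sin2\theta|$. For $s\in I$, the set where this is within $R^{3/4}$ of $s$ has measure at least $R^{-1/4-o(1)}$. Choose a point of that set at which $L(jq_1)\lesssim R^{\tau/2+1/4}$. Let $z^s$ be the jet there, with the first coordinate direction along the gradient. All derivatives of $\log q_1$ are $\tilde O(R)$, so
$$\|z^s-e(s)\|_R\lesssim R^{-1/4}.$$

Evaluate $\ell_{z^s}\le\Phi$ at the two jets whose only nonzero coordinate is $z_\alpha=\pm R^{|\alpha|/2}$. The coefficient of $z_\alpha$ in $\ell_{z^s}$ then has modulus at most
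$$R^{-|\alpha|/2}\{L(z^s)+B(\sqrt R)\}\lesssim R^{\tau/2+1/4-|\alpha|/2}.$$
Since $\tau\ge k$, we have $\tau/2+1/4+(k-1)/2\le\tau-1/4$. Hence the constant term and all terms of order below $k$ are $\tilde O(\mathcal E)$ when $\|z\|_R\lesssim1$. For such $z\in V$,
$$\ell_{z^s}(z)=w(s)z_k+\tilde O(\mathcal E),$$
where $w(s)\lesssim R^{\tau-k}$ by (8).

By (8) again, $\Phi(e(s))=w(s)s^k+\tilde O(\mathcal E)$. Apply $\ell_{z^s}(e(s'))\le\Phi(e(s'))$ and then exchange $s$ and $s'$. This gives $w(s)-w(s')\lesssim\mathcal ER^{-k}$ for $s,s'\in I$. So (9) holds with $w=w(\min I)$.

*Step 2: the tangent functions near the equator of $Q$.* Now let $\theta=\arcsin(\mu_Q^\top x)$, and consider the band $\theta_*/2\le\theta\le3\theta_*/2$. Take the first coordinate in the direction of increasing $\theta$.

The gradient of $\log q=\kappa\sin^2\theta+\text{const}$ has length $s=\kappa\sin2\theta$. Its Hessian differs from $\operatorname{diag}(2\kappa,0,\dots,0)$ by $O(\kappa\theta^2)$, and its higher derivatives are $O(\kappa)$. Thus
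$$\|jq(x)-z^\circ\|_R\lesssim R^{-1},$$
where $z^\circ\in V$ is the jet of $\exp(sv_1+\kappa v_1^2)$ at $0$.

The jet $z^\circ$ is the mean of $e(s+\sqrt{2\kappa}\,\xi)$ for a standard normal $\xi$. Gauss–Hermite quadrature gives fixed distinct nodes $\xi_0,\dots,\xi_k$ and fixed positive weights $\pi_i$ with sum one such that
$$z^\circ=\sum_{i=0}^k\pi_i\,e(s_i),\qquad s_i=s+\sqrt{2\kappa}\,\xi_i.$$
All $s_i$ lie in $I$, because $\sqrt\kappa=o(\kappa\theta_*)$.

The $e(s_i)$ are the vertices of a simplex in $V$. The coefficient of $z_m$ in a barycentric coordinate is the coefficient of degree $m$ in a Lagrange polynomial for the nodes $s_i$. It is $\tilde O(R^{-m})$, since the nodes and their mutual distances are $\approx R$. Hence the simplex contains a ball of $(V,\|\cdot\|_R)$ with centre $z^\circ$ and radius $\approx1$.

By (9) and convexity, the affine function $\ell_{jq(x)}(z)-wz_k$ is bounded above by $\tilde O(\mathcal E)$ on this ball. By (8) and (9), it is bounded below by $-\tilde O(\mathcal E)$ at the centre. Its modulus is therefore $\tilde O(\mathcal E)$ on the ball. In the notation of (3), the constant and axial coefficients satisfy
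$$l_i(x)\lesssim\mathcal ER^{-i}\quad(0\le i<k),\qquad l_k(x)-w\lesssim\mathcal ER^{-k}.\tag{10}$$

*Step 3: integration.* The function $S(\cdot,Q)$ is invariant under the orthogonal maps that preserve $\{\pm\mu_Q\}$. In (3) we may thus replace $p$ by its average $\bar p$ over these maps, which is an even function of $\theta$.

Outside the interiors of the band and of its mirror image, $\bar p$ and its derivatives are negligible, while the coefficients in (3) are polynomially bounded. Up to negligible terms, we have $|\partial^\alpha p|\lesssim R^{|\alpha|}p$ everywhere. The same bound then holds for $\bar p$.

For non-axial $\alpha$, the chain rule expresses $\partial^\alpha\bar p$ on the band through $\theta$-derivatives of order below $|\alpha|$, with bounded coefficients. By (8), these terms contribute $\tilde O(R^{\tau-1})$ to (3). Using (10) for the other terms, we obtain
$$|S(P,Q)|\le C\Big|w\int_{\theta_*/2}^{3\theta_*/2}\bar p^{(k)}(\theta)\cos^{n-1}\theta\,d\theta\Big|+\tilde O(\mathcal E).$$
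Integrate by parts $k$ times. The boundary terms are negligible, so the integral is $O(1)$. Since $w\lesssim R^{\tau-1}$, the lemma follows. □

*Proof of Theorem 2.* By Lemma 2, choose a sequence with $E(R)\approx R^\tau$. Put $R_0=R^{1-\eta}$, with $\eta\downarrow0$ so slowly that $E(R_0)=o(E(R))$. Let $P_0=Q_{R_0^2,\mu_0}$.

By (7) and Lemma 1, there is $\Lambda$ with $1\le\Lambda\lesssim1$ and the following property. Every fit to a distribution within $\varepsilon$ of $P_0$ has concentration in $[R^2/\Lambda^2,R^2\Lambda^2]$, and its axis is within angle $\Lambda/R$ of $\pm\mu_0$. This applies in particular to $P_0$, which is a fit to itself.

Take $P_1=Q_{R^2,\mu_1}$ with $\arcsin|\mu_0^\top\mu_1|=2\Lambda(\log R)^2/R$. Let $Q$ be a fit to $P=(1-\varepsilon)P_0+\varepsilon P_1$. Lemma 3 applies to the pairs $(P_0,P_1)$ and $(P_1,Q)$. Together with (5), it gives
$$S(P,P_1)\le-\varepsilon E(R)+o(E(R)),\qquad S(P,Q)\ge-E(R_0)-o(E(R)).$$
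For large $R$, $P_1$ scores strictly better than the fit $Q$. This contradiction disproves (7).

Finally, let $n=1$. Doubling the angle maps the Watson model onto the von Mises model and halves the concentration. It preserves $J$ and does not increase total variation distances. It also maps fits for the generator $\Phi(z_1/2,\dots,z_k/2^k)$ to fits for $\Phi$. The von Mises case follows. □

The Watson model itself does allow a bounded bias when $\varepsilon<1/2$. By (2), $J\to\infty$ forces either the ratio of the two values of $\bar\kappa$ or the standardized angle between the axes to diverge. The total variation distance then tends to one. So any Watson distribution within $\varepsilon$ of $P$ is at bounded divergence from the true one.

## 5 A uniformly robust 8-local scoring rule

In this section $n\ge2$, and the model is the von Mises–Fisher model. Near its minimum, the density now curves upward in at least two directions. Our generator detects this through the failure of the following symmetric matrix to have rank one:
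$$Z=\frac{\operatorname{Hess}(\Delta q)}{q}.$$
This matrix is a linear function of the jet of order four.

Fix piecewise polynomial $C^8$ functions $\chi_1,\chi_2$ on $[0,\infty)$ as follows.

- The function $\chi_1$ vanishes on $[0,2]$. Its second derivative is a positive multiple of $(t-2)_+^7(5-t)_+^7$, scaled so that $\int t\chi_1''(t)\,dt=1/4$.
- The function $\chi_2$ equals $t+t^2$ on $[0,3]$ and vanishes on $[4,\infty)$.

For a nonzero pair $X=(X_0,Z)$, put $\|X\|^2=X_0^2+\operatorname{tr}Z^2$. For $w\ge0$, define
$$y(X)=\frac{\{(\operatorname{tr}Z)^2-\operatorname{tr}Z^2\}^2}{\|X\|^4},\qquad F(X,w)=\|X\|\Big\{1+\chi_1\Big(\frac w{\|X\|}\Big)+\delta\,y(X)\,\chi_2\Big(\frac w{\|X\|}\Big)\Big\}.$$

**Lemma 4.** For small $\delta>0$, the function $F-\|X\|/2$ is convex on $\{X_0>0,\ w\ge0\}$ and nondecreasing in $w$.

The proof is in Appendix A.1. Fix such a $\delta$, depending only on $n$. With $\psi=\nabla\log q$, the function
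$$\Phi=\|\psi\|^2+F\big((1,Z),\|\psi\|^4\big)$$
is then a generator of order four with polynomial growth. By (3) and Euler's identity for $F$, its rule is
$$S^*(x,Q)=\|\psi\|^2+2\operatorname{div}\psi-F_{X_0}+3F_w\|\psi\|^4+4\operatorname{div}(F_w\|\psi\|^2\psi)-\Delta\operatorname{div}\operatorname{div}F_Z.\tag{11}$$
The subscripts denote partial derivatives of $F$, evaluated at $((1,Z),\|\psi\|^4)$.

Write $X_q=(1,Z)$ and $\omega_q=X_q/\|X_q\|$. Since $\Phi-\|\psi\|^2-\|X\|/2$ is convex, (4) gives
$$d(P,Q)\ge\int\Big\{\|\psi_p-\psi_q\|^2+\tfrac14\|X_p\|\,\|\omega_p-\omega_q\|^2\Big\}dP.\tag{12}$$
In particular, $S^*$ is strictly proper.

Write $Q_a=Q_{\kappa,\mu}$ for $a=\kappa\mu$, and put $\bar\kappa_a=1+\|a\|$. For $v\in\mathbb R^{n+1}$, define
$$\|v\|_a^2=\frac{(\mu^\top v)^2}{\bar\kappa_a^2}+\frac{\|v-(\mu^\top v)\mu\|^2}{\bar\kappa_a}.$$
For two parameters $a$ and $b$, put $D=\min(1,\|b-a\|_a)$ and $K=\max(\bar\kappa_a,\bar\kappa_b)$.

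**Lemma 5.** With constants depending only on $n$,

(i) $|S^*(x,Q_b)-S^*(x,Q_a)|\le CK^2D$ for all $x$;

(ii) $J(Q_a,Q_b)\le CD^2$ if $D\le1/2$;

(iii) $d(Q_a,Q_b)\ge cK^2D^2$.

The proof is in Appendices A.2 and A.3.

**Theorem 3.** *Let $n\ge2$. The rule $S^*$ is 8-local, homogeneous, orthogonally invariant, and strictly proper for smooth positive densities. There are $\varepsilon_0,C>0$, depending only on $n$, such that the following hold for the von Mises–Fisher model.*

*(a) For all $\kappa\ge0$ and $0<\varepsilon\le\varepsilon_0$,*
$$4\varepsilon^2\le\operatorname{Bias}_{S^*}(\kappa,\varepsilon)\le C\varepsilon^2.$$

*(b) Draw $T$ independent observations from $Q_a$, and replace at most $\varepsilon T$ of them arbitrarily. Let $s\ge1$ and $\varepsilon+\sqrt{s/T}\le\varepsilon_0$. With probability at least $1-e^{-s}$, the empirical score has a minimizer, and every minimizer $\hat a$ satisfies*
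$$J(Q_a,Q_{\hat a})\le C(\varepsilon^2+s/T).$$

*Proof.* For $b\ne a$, put $f_{a,b}=\{S^*(\cdot,Q_b)-S^*(\cdot,Q_a)\}/(K^2D)$. These functions are uniformly bounded by Lemma 5(i). Given $P$, let
$$\eta=\sup_{b\neq a}\Big|\int f_{a,b}\,d(P-Q_a)\Big|.$$
Lemma 5(iii) gives
$$S^*(P,Q_b)-S^*(P,Q_a)\ge K^2D(cD-\eta).$$
If $\eta\le c/2$, the right side is positive outside the compact set $\{b:D\le\eta/c\}$. Hence a fit exists, and every fit lies in that set. By Lemma 5(ii), every fit has $J\le C\eta^2$.

In (a) we have $\eta\le C\varepsilon$, and the lower bound is (1).

For (b), note that $f_{a,b}(x)$ is semialgebraic in $(x,a,b)$. These functions therefore form a VC-subgraph class whose dimension depends only on $n$ [12]. For the uncorrupted empirical distribution, the maximal inequality for bounded VC-subgraph classes [14, Theorems 2.6.7 and 2.14.1] gives $\mathbb E\eta\le C/\sqrt T$. The bounded differences inequality then gives $\eta\le C\sqrt{s/T}$ with probability at least $1-e^{-s}$. The replacements add at most $C\varepsilon$ to $\eta$. □

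## 6 Conclusion

The free function in the invariant rules of [13] cannot make them uniformly robust. Among invariant local rules with convex generators of polynomial growth, uniform robustness for the von Mises–Fisher model is possible exactly when $n\ge2$. For the Watson model it is impossible in every dimension.

The lower bounds concern fits within these two models, and they do not cover rules without orthogonal invariance. We have not determined whether order four or six already suffices in Theorem 3, and we have not optimized its constants.

## Appendix A

### A.1 Proof of Lemma 4

Write $F=\|X\|G$, where $G=1+\chi_1(t)+\delta y\chi_2(t)$ and $t=w/\|X\|$. Both $F$ and $\|X\|$ are homogeneous of degree one, so their Hessians annihilate the radial direction. It is thus enough to take $\|X\|=1$ and a direction $(\zeta,\nu)$ with $\zeta\perp X$.

In this direction, the second derivative of $\|X\|$ is $\|\zeta\|^2$. That of $F$ is
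$$(G-tG_t)\|\zeta\|^2+G_{tt}\nu^2+2\delta\chi_2'\,\nu\,dy(\zeta)+\delta\chi_2\operatorname{Hess}y(\zeta,\zeta),$$
where $y$ is regarded as a function on the unit sphere. Since $\chi_1-t\chi_1'\ge-1/4$, the first and last terms add up to at least $(3/4-C\delta)\|\zeta\|^2$.

The two middle terms add up to at least $-C\delta\|\zeta\|^2$, for the following reasons.

- For $t\le3$, we have $G_{tt}\ge2\delta y$. Also $\|dy\|\le C\sqrt y$, because $y$ is the square of a smooth function.
- For $3\le t\le4$, we have $G_{tt}\ge c$ when $\delta$ is small.
- For $t\ge4$, the mixed term vanishes and $G_{tt}\ge0$.

This proves convexity for small $\delta$. Finally, $F_w=\chi_1'+\delta y\chi_2'\ge0$, since $\chi_2'$ can be negative only on $[3,4]$, where $\chi_1'\ge c$. □

### A.2 Proof of Lemma 5(i) and (ii)

For $Q_a$, put $h=a^\top x$ and $r=\|\psi\|$. Then
$$\psi=\nabla h,\qquad r^2+h^2=\kappa^2,\qquad\operatorname{Hess}h=-hI,\qquad\Delta q=(\kappa^2-h^2-nh)q.$$
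Differentiating twice more gives $X_q=X(\psi,h,1)$, where
$$X(\psi,h,\sigma)=\Big(\sigma^2,\ \{r^2-(n+4)h-(2n+2)\sigma\}\psi\psi^\top-h\{r^2-(n+2)h-n\sigma\}I\Big).\tag{13}$$

This polynomial map vanishes only at the origin. Indeed, since $n\ge2$, its vanishing requires $\sigma=0$, $h\{r^2-(n+2)h\}=0$ and $r^2\{r^2-(n+4)h\}=0$. These equations force $r=h=0$.

Say that a function on $\mathbb R^{n+2}\setminus\{0\}$ has *degree $m$* if it is multiplied by $\lambda^m$ under $(\psi,h,\sigma)\mapsto(\lambda\psi,\lambda^2h,\lambda^2\sigma)$ for $\lambda>0$. At $\sigma=1$, a continuous function of degree $m$ is $O(\rho^m)$, where
$$\rho^2=1+|h|+r^2,\qquad\bar\kappa/2\le\rho^2\le\bar\kappa^2.$$
The map $X$ has degree four, so $\|X_q\|\ge c\rho^4\ge c\bar\kappa^2$. The functions $F_{X_0},F_Z,F_w$, evaluated at $(X,r^4)$, are $C^7$ and have degree zero.

By (13), the polynomial $(\operatorname{tr}Z)^2-\operatorname{tr}Z^2$ is divisible by $h$, and the quotient equals $-2(n-1)r^6$ at $h=\sigma=0$. At such points $r^4/\|X\|=1$, so $\chi_1'$ vanishes nearby. Dividing the term $\chi_1'$ by $h^2+\sigma^2$, we obtain
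$$F_w=h^2A_1+\sigma^2A_2,\tag{14}$$
where $A_1$ and $A_2$ are $C^7$ and have degree $-4$. Moreover, $A_2\ge0$, and $r^4A_1=12\delta(n-1)^2$ at $h=\sigma=0$.

Work in finitely many smooth local frames. Both $h$ and the components of $\psi$ are linear in $a$, with smooth coefficients. A *term of type $(i,m)$* is a product of a smooth function of $x$, of $i$ such linear functions, and of a function of degree $m$ evaluated at $(\psi,h,1)$. It is $O(\bar\kappa^i\rho^m)$. Differentiation in $x$ turns it into terms of types $(i,m)$, $(i+1,m-1)$ and $(i+1,m-2)$. Each derivative therefore multiplies the bound by at most $C\bar\kappa/\rho$.

Consequently, by (14), the last two terms of (11) are $O(\bar\kappa^3/\rho^2)$ and $O(\bar\kappa^4/\rho^4)$. We obtain
$$S^*(x,Q_a)=r^2+3r^4(h^2A_1+A_2)+O(\bar\kappa^3/\rho^2).$$
Every term of the expanded score is $O(\bar\kappa^2)$. If $r^2\ge C_0\bar\kappa$ for a large constant $C_0$, then $(|h|+1)/r^2\le1/C_0$, and so $r^4A_1\ge\delta$. Therefore
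$$|S^*(x,Q_a)|\le C\bar\kappa^2\ \text{ for all }x,\qquad S^*(x,Q_a)\ge c\bar\kappa^2\ \text{ if }r^2\ge C_0\bar\kappa.\tag{15}$$

Next, differentiate in $a$ along a vector $v$ with $\|v\|_a\le1$, so that $\|v\|\le\bar\kappa$. The derivative of each linear factor is $O(\bar\kappa)$. That of $h$ is $O(\rho^2)$, and that of $\psi$ has norm at most $r+1+\sqrt{\bar\kappa}=O(\rho)$. The bound on each term is thus preserved. For general $v$, this gives
$$|\partial_vS^*(x,Q_a)|\le C\bar\kappa^2\|v\|_a.\tag{16}$$

Suppose that $D\le1/2$. On the segment from $a$ to $b$, $\bar\kappa$ changes by a bounded factor, and the mean direction turns by $O(\bar\kappa_a^{-1/2})$. Hence the norms $\|\cdot\|_{a'}$ along the segment are uniformly equivalent. Integrating (16) gives (i) in this case. For $D>1/2$, (i) follows from (15).

For (ii), Laplace's method gives $\operatorname{Var}_{Q_a}(v^\top x)\le C\|v\|_a^2$. Thus
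$$J(Q_a,Q_b)=\int_0^1\operatorname{Var}_{Q_{a+t(b-a)}}\big((b-a)^\top x\big)\,dt\le CD^2.\qquad\square$$

### A.3 Proof of Lemma 5(iii)

First, let $\bar\kappa_b\ge C_1\bar\kappa_a$. The lower bound in (15), applied to $Q_b$, holds outside two caps of radius $O(\bar\kappa_b^{-1/2})$. These caps have $Q_a$-probability $O(C_1^{-n/2})$. For a large fixed $C_1$, (15) therefore gives $d(Q_a,Q_b)\ge c\bar\kappa_b^2$.

From now on, let $\bar\kappa_b\le C_1\bar\kappa_a$. For bounded $a$, the first term of (12) is at least $c\|a-b\|^2$, which suffices. For large $\kappa=\|a\|$, we use the second term of (12) and the bound $\|X_p\|\ge c\bar\kappa_a^2$. It remains to show that
$$\int\|\omega_b-\omega_a\|^2\,dQ_a\ge cD^2,\tag{17}$$
where $\omega_a$ and $\omega_b$ are the values of $\omega_q$ for $Q_a$ and $Q_b$.

Put $\Omega=X/\|X\|$, a function of degree zero. For large $r$, the matrix part of $\Omega(\psi,1,0)$ has dominant eigenvector $\psi$. By (13), the ratio of its other eigenvalue to the dominant one is
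$$-\frac{r^2-n-2}{r^4-(n+5)r^2+n+2}\sim-\frac1{r^2}.\tag{18}$$
Thus $\psi\mapsto\Omega(\psi,1,0)$ is an immersion for large $r$.

Suppose that (17) fails. Then there is a sequence with $\kappa\to\infty$ along which the integral is $o(D^2)$. Rotate so that $a=\kappa\mu$ with $\mu$ fixed, and write $b=\eta\mu+m$ with $m\perp\mu$. At $x=\exp_\mu(v/\sqrt\kappa)$, in the frame transported from $\mu$, we have
$$\psi_b=m-\frac{\eta v}{\sqrt\kappa}+O\Big(\frac{\|b\|}\kappa\Big),\qquad h_b=\eta+O\Big(\frac{\|m\|}{\sqrt\kappa}+\frac{|\eta|}\kappa\Big),\tag{19}$$
locally uniformly in $v$. The remainders are linear in $b$.

In particular, $\omega_a\to\Omega(-v,1,0)$. The density of $v$ under $Q_a$ converges locally uniformly to the standard normal density. Hence any locally uniform limit of $(\omega_b-\omega_a)/D$ must vanish. After passing to a subsequence, one of two cases occurs.

*Case 1: $D\to0$.* Write $\eta=\kappa(1+\xi)$ and $m=\sqrt\kappa\,m'$. We may assume that $(\xi,m')/D$ converges to a unit vector $(\xi_0,m_0)$. By (19), as a function of $(\xi,m')$ near $0$, $\omega_b$ converges in $C^2$ to
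$$\Omega\Big(\frac{m'-(1+\xi)v}{\sqrt{1+\xi}},\,1,\,0\Big).$$
Therefore $(\omega_b-\omega_a)/D\to\partial_\psi\Omega(-v,1,0)\,(m_0-\xi_0v/2)$. By the immersion property, this limit is not identically zero, a contradiction.

*Case 2: $D$ is bounded away from zero.* Put $\varrho^2=1+|\eta|+\|m\|^2\ge\bar\kappa_b/2$. By (19) and $\|b\|\le C\kappa$, we may assume that
$$(\psi_b/\varrho,\ h_b/\varrho^2,\ 1/\varrho^2)\to(m_0-\gamma v,\ \eta_0,\ \sigma_0),\qquad\gamma=\lim\frac{\eta}{\varrho\sqrt\kappa}.$$
Here $\|m_0\|^2+|\eta_0|+\sigma_0=1$ and $\gamma^2\le C|\eta_0|$, so the limit is nonzero for every $v$. It follows that
$$\Omega(m_0-\gamma v,\eta_0,\sigma_0)=\Omega(-v,1,0)\qquad\text{for all }v.$$

The first component gives $\sigma_0=0$. The right side is not constant, so $\gamma\ne0$. Comparing dominant eigenvectors for large $v$ gives $m_0=0$. Comparing eigenvalue ratios by (18) gives $\eta_0=\gamma^2$. Hence $\eta/\kappa\to\gamma^2/\eta_0=1$ and $m/\sqrt\kappa\to0$. This means that $D\to0$, a contradiction.

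Thus (17) holds, and the proof is complete. □
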